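# A SHARP NOISE THRESHOLD FOR IDENTIFYING THE VERTICES OF A SEPARABLE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exact identification of the $s$ generating columns in separable Nonnegative Matrix Factorization under bounded noise. Tran, Chin and Tran showed that Row Entropy Minimization succeeds below the noise level $\rho\gamma/(8\kappa(s+1))$, where $\rho$, $\gamma$ and $\kappa$ measure the isolation of the vertices, the thickness of the data polytope and its size. We remove the dependence on $s$ without changing their model. We then show that the true threshold is governed by the largest angle $\theta$ at a vertex. For every polytope, a polynomial-time algorithm succeeds up to $(1-o(1))\frac{\rho}{2}\cos\frac{\theta}{2}$ as $\rho\to0$, whereas at $\frac{\rho}{2}\cos\frac{\theta}{2}$ the vertex set can be unidentifiable. The guarantee is explicit for every $\rho>0$. It can exceed the earlier rank-independent guarantees by an unbounded factor, and it covers cases where noise moves a vertex inside the convex hull of the other columns.

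***Index Terms—*** separable nonnegative matrix factorization, exact recovery, row entropy minimization, maximal angle of a cone

## 1. INTRODUCTION

In *Nonnegative Matrix Factorization* (NMF), one writes a nonnegative matrix as a product of two nonnegative factors of small inner dimension. The general problem is NP-hard [1]. It becomes tractable under separability, which requires the columns of the left factor to appear among the data [2, 3]. We ask how much noise can be added before these columns can no longer be identified.

**Notation.** For a matrix $\boldsymbol X$, we write $\boldsymbol x_j$, $\boldsymbol x^i$ and $x_{ij}$ for a column, a row and an entry. The matrix $\boldsymbol X_{\mathcal J}$ collects the columns indexed by $\mathcal J$. The vectors $\boldsymbol e_i$ form the standard basis. Unmarked norms, distances and angles are Euclidean.

We work in the setting of [4].

**Assumption 1** (Noisy convex hull model)**.** *There is an index set $\mathcal S$ of size $s$, with $2\le s<m$, such that $\boldsymbol Y=\boldsymbol Y_{\mathcal S}\boldsymbol Z\in\mathbb R^{n\times m}$, where $\boldsymbol Z\ge\boldsymbol 0$, $\boldsymbol 1^{\mathsf T}\boldsymbol Z=\boldsymbol 1^{\mathsf T}$ and $\boldsymbol Z_{\mathcal S}=\boldsymbol I$. We observe $\tilde{\boldsymbol Y}$, where $\|\tilde{\boldsymbol y}_j-\boldsymbol y_j\|\le\epsilon$ for all $j$ and $\epsilon>0$ is known.*

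The columns in $\mathcal S$ are the *vertices*, and the rows of $\boldsymbol Z$ are indexed by $\mathcal S$. Earlier guarantees use the parameters

$$
\rho=\min_{j\notin\mathcal S,\,k\in\mathcal S}\|\boldsymbol y_j-\boldsymbol y_k\|,\qquad
\gamma=\min_{k\in\mathcal S}\operatorname{dist}(\boldsymbol y_k,\operatorname{conv}\boldsymbol Y_{\mathcal S\setminus k}),\qquad
\kappa=\max_j\|\boldsymbol y_j\|,
$$

and $\beta=\max_{j\notin\mathcal S,\,k\in\mathcal S}z_{kj}$. We assume $\rho,\gamma>0$. Tran, Chin and Tran [4, Theorem 3] showed that *Row Entropy Minimization* (REM) identifies $\mathcal S$ if

$$
\epsilon<\frac{\rho\gamma}{8\kappa(s+1)}.\tag{1}
$$

Their argument builds on Fu and Ma's analysis of convex and nonconvex mixed norms [5].

Guarantees of the same kind are known for other models. The Hottopixx linear program [6] and its refinement tolerate noise $\gamma(1-\beta)/(9(s+1))$ [7, 8]. Gillis and Luce [9] removed the rank dependence with a different linear program. It tolerates $\gamma(1-\beta)/15$, which is tight for that program up to a constant. These results use the $\ell_1$ norm, normalized columns and a conic version of $\gamma$. In the Euclidean norm, Fu, Ma, Chan and Bioucas-Dias [10] proved that minimizing the number of nonzero rows succeeds below $\sigma_{\min}(\boldsymbol Y_{\mathcal S})\min\{1,2(1-\beta)\}/8$, which is at most $\gamma(1-\beta)/4$. The best exact recovery guarantees we know of therefore have order $\gamma(1-\beta)$. In terms of the parameters in (1), this is order $\rho\gamma/\kappa$.

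We show that REM already reaches this order. Our main contribution is a polynomial-time algorithm that goes beyond it, together with a lower bound that matches its leading constant for every polytope. In the parameters of (1), the algorithm succeeds when

$$
\epsilon<\frac{\rho\gamma}{2\sqrt{\kappa^2+\gamma^2}+8\rho}.\tag{2}
$$

For $s\ge3$ and $\rho,\gamma\le\kappa/2$, no algorithm can always succeed at $\epsilon=\rho\gamma/(2\sqrt{\kappa^2+\gamma^2})$.

## 2. ROW ENTROPY MINIMIZATION AND ANGULAR PRUNING

We first recall REM. Let $\mathcal F$ be the set of $m\times m$ matrices satisfying

$$
\boldsymbol X\ge\boldsymbol 0,\qquad \boldsymbol 1^{\mathsf T}\boldsymbol X=\boldsymbol 1^{\mathsf T},\qquad \|\tilde{\boldsymbol y}_j-\tilde{\boldsymbol Y}\boldsymbol x_j\|\le2\epsilon\quad\text{for all }j.
$$

Put $\boldsymbol\nu(\boldsymbol X)=(\|\boldsymbol x^i\|_\infty)_{i=1}^m$. For nonzero $\boldsymbol\nu\ge\boldsymbol 0$, with $0\log0=0$, define

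$$
h(\boldsymbol\nu)=-\sum_i\frac{\nu_i}{\|\boldsymbol\nu\|_1}\log\frac{\nu_i}{\|\boldsymbol\nu\|_1}.
$$

**Algorithm 1** Robust REM [4]

**input:** $\tilde{\boldsymbol Y}$, $\epsilon$, $s$.

1. Find a global minimizer $\boldsymbol X_*$ of $h(\boldsymbol\nu(\boldsymbol X))$ over $\mathcal F$.
2. Return the indices of the $s$ largest entries of $\boldsymbol\nu(\boldsymbol X_*)$.

The new algorithm deletes columns that lie close to the convex hull of the remaining ones. Tests of this type go back to Arora et al. [3]. The difficulty is that a vertex may be deleted while its close neighbors are still present. We therefore arrange to delete those neighbors first.

The segment from a vertex to a close neighbor can be prolonged well past the neighbor within the polytope. A segment that ends at a vertex cannot be prolonged, and must turn by at least a fixed angle to stay in the polytope. To measure this difference, let

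$$
\boldsymbol u_{ij}=\frac{\tilde{\boldsymbol y}_j-\tilde{\boldsymbol y}_i}{\|\tilde{\boldsymbol y}_j-\tilde{\boldsymbol y}_i\|},
$$

and give column $j$ the *angular score*

$$
\phi_j=\min_{i:\,\tilde{\boldsymbol y}_i\ne\tilde{\boldsymbol y}_j}\ \min_{\boldsymbol c\in\mathbb R^m_+}\ \Big\|\boldsymbol u_{ij}-\sum_l c_l(\tilde{\boldsymbol y}_l-\tilde{\boldsymbol y}_j)\Big\|+2\epsilon\|\boldsymbol c\|_1.\tag{3}
$$

The $\ell_1$ term pays for the noise in the generators, as in robust regression [11].

**Algorithm 2** Angular Pruning

**input:** $\tilde{\boldsymbol Y}$, $\epsilon$.

1. Compute the scores (3), and set $\mathcal J=\{1,\dots,m\}$.
2. Visit each index $j$ once, in nondecreasing order of $\phi_j$. Delete $j$ from $\mathcal J$ if $\operatorname{dist}(\tilde{\boldsymbol y}_j,\operatorname{conv}\tilde{\boldsymbol Y}_{\mathcal J\setminus j})\le2\epsilon$.
3. Return $\mathcal J$.

Algorithm 2 is not given $s$ or any geometric parameter.

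## 3. THEORETICAL GUARANTEES

For $k\in\mathcal S$, let $K_k=\operatorname{cone}\{\boldsymbol y_l-\boldsymbol y_k:l\in\mathcal S\}$ be the tangent cone at vertex $k$. It contains $\boldsymbol y_i-\boldsymbol y_k$ for every $i$. Let $\theta$ be the largest angle between two nonzero vectors in the same tangent cone, and set

$$
\omega=\cos\frac\theta2=\min_{k\in\mathcal S}\ \min_{\substack{\boldsymbol u,\boldsymbol v\in K_k\\ \|\boldsymbol u\|=\|\boldsymbol v\|=1}}\frac{\|\boldsymbol u+\boldsymbol v\|}{2}.\tag{4}
$$

For a single cone, this measure of pointedness was studied by Iusem and Seeger [12]. We also use

$$
\delta=\min_{k\in\mathcal S}\operatorname{dist}\big(\boldsymbol y_k,\operatorname{conv}\{\boldsymbol y_i:i\ne k\}\big),\qquad L=\sqrt{\kappa^2+\gamma^2}.
$$

Our main result is the following.

**Theorem 2.** *Under Assumption 1, Algorithm 2 returns exactly $\mathcal S$ if*

$$
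\frac{2\epsilon}{\rho\omega}+\frac{8\epsilon}{\gamma}<1.\tag{5}
$$

*In particular, it does so under (2). It also returns $\mathcal S$ if $\epsilon<\delta/4$, and hence if $\epsilon<\gamma(1-\beta)/4$.*

Call two noiseless matrices *confusable at level $\epsilon$* if their vertex index sets differ and some $\tilde{\boldsymbol Y}$ satisfies Assumption 1 for both. No algorithm can be correct on both members of such a pair.

**Theorem 3.**

*(a) Take any $s\ge2$ vertices with parameters $\gamma>0$ and $\omega$, and any $0<\rho\le\gamma/3$. There are matrices $\boldsymbol Y,\boldsymbol Y'$, each with $s$ vertices and margin $\rho$, that are confusable at level $\rho\omega/2$. The matrix $\boldsymbol Y$ has the given vertices. Those of $\boldsymbol Y'$ are obtained by moving one vertex by at most $\rho$, and satisfy $|\gamma'-\gamma|\le\rho$ and $|\omega'-\omega|\le2\rho/\gamma$.*

*(b) For any $s\ge3$ and $0<\rho,\gamma\le\kappa/2$, there are two matrices, both with parameters exactly $(s,\rho,\gamma,\kappa)$, that are confusable at level $\rho\gamma/(2L)$.*

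*(c) There are pairs with equal parameters, $\rho\omega\ge1/2$ and arbitrarily small $\gamma$, that are confusable at level $\gamma$.*

Fix a polytope and let $\rho\to0$. By Theorem 2, Algorithm 2 succeeds up to $(1-o(1))\rho\omega/2$ on all data with margin $\rho$ in either polytope of part (a). Thus $\rho\omega/2$ is the sharp local threshold at every polytope. Part (b) shows that (2) is optimal in the worst case up to the factor $1+4\rho/L$. Part (c) shows that the second term of (5) cannot be omitted.

For the entropy model itself, we obtain the following improvement of (1).

**Theorem 4.** *Under Assumption 1, suppose that $\epsilon<\delta/6$, and put $\eta=2\epsilon/(\delta-2\epsilon)<1/2$. Every minimizer in Algorithm 1 satisfies*

$$
\|\boldsymbol x_*^k\|_\infty\ge1-\eta\quad(k\in\mathcal S),\qquad \|\boldsymbol x_*^j\|_\infty\le\eta\quad(j\notin\mathcal S).
$$

*Hence Algorithm 1 returns $\mathcal S$. The hypothesis holds if $\epsilon<\rho\gamma/(12\kappa)$. When $\rho\le\kappa/2$, it also holds if $\epsilon<\rho\gamma/(6L)$.*

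This enlarges (1) by a factor of at least $2(s+1)/3$. In the range of Theorem 3(b), it puts REM within a factor of three of the best possible method.

Both algorithms are translation invariant. We may therefore read $\kappa$ throughout as the radius of the smallest ball containing the noiseless data. With this reading, all our examples can be translated into the nonnegative orthant without changing their parameters.

The proofs of the theorems close this section. We begin by comparing the parameters.

**Lemma 5.** *For each $k\in\mathcal S$ there is a unit vector $\boldsymbol b_k$ such that*

$$
\langle\boldsymbol b_k,\boldsymbol y_i-\boldsymbol y_k\rangle\ge\gamma(1-z_{ki})\quad\text{for all }i.\tag{6}
$$

*Moreover,*

$$
\omega\ge\frac\gamma L,\qquad \delta\ge\gamma(1-\beta)\ge\frac{\rho\gamma}{2\kappa},\qquad \delta\ge\min\Big\{\frac\gamma2,\frac{\rho\gamma}{L}\Big\}.
$$

**Proof.** Let $\boldsymbol b_k$ point from $\boldsymbol y_k$ to its projection onto $\operatorname{conv}\boldsymbol Y_{\mathcal S\setminus k}$. Then $\langle\boldsymbol b_k,\boldsymbol y_l-\boldsymbol y_k\rangle\ge\gamma$ for $l\in\mathcal S\setminus k$. Averaging gives (6), and hence $\delta\ge\gamma(1-\beta)$. For $j\notin\mathcal S$ we have $\rho\le\|\boldsymbol y_j-\boldsymbol y_k\|\le2\kappa(1-z_{kj})$, so $1-\beta\ge\rho/(2\kappa)$.

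Next, put $R=\|\boldsymbol y_k\|$ and

$$
\boldsymbol a=\frac{(L^2+\kappa^2-R^2)\boldsymbol b_k-2\gamma\boldsymbol y_k}{2L^2}.
$$

The triangle inequality gives $\|\boldsymbol a\|\le1-(R-\gamma)^2/(2L^2)\le1$. Let $\boldsymbol v=\boldsymbol y_l-\boldsymbol y_k$ with $l\in\mathcal S\setminus k$. From $\|\boldsymbol y_l\|\le\kappa$ we get $-2\langle\boldsymbol y_k,\boldsymbol v\rangle\ge\|\boldsymbol v\|^2+R^2-\kappa^2$. Therefore

$$
\langle\boldsymbol a,\boldsymbol v\rangle\ge\frac{\gamma(L^2+\|\boldsymbol v\|^2)}{2L^2}\ge\max\Big\{\frac\gamma2,\frac\gamma L\|\boldsymbol v\|\Big\}.
$$

By the triangle inequality, the bound $\langle\boldsymbol a,\boldsymbol v\rangle\ge\gamma\|\boldsymbol v\|/L$ extends to all of $K_k$. Applying it to the two unit vectors in (4) gives $\omega\ge\gamma/L$. Finally, $\langle\boldsymbol a,\boldsymbol y_i-\boldsymbol y_k\rangle$ is at least $\gamma/2$ for $i\in\mathcal S\setminus k$ and at least $\rho\gamma/L$ for $i\notin\mathcal S$. This gives the last inequality. □

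The next two lemmas separate the scores of the vertices from those of their close neighbors. Assume (5), and write

$$
\tau=\frac{4\epsilon}\gamma,\qquad r=\frac{2\epsilon}\rho,\qquad q=r\,\frac{1+\tau}{1-\tau}.
$$

Condition (5) says that $r<\omega(1-2\tau)$. Since $(1-2\tau)(1+\tau)\le1-\tau$, it follows that

$$
\tau<\tfrac12,\qquad r<1-2\tau,\qquad r<q<\omega.\tag{7}
$$

We use the elementary fact that

$$
\|\boldsymbol v\|\ge\rho,\quad\|\tilde{\boldsymbol v}-\boldsymbol v\|\le2\epsilon\quad\Longrightarrow\quad\tilde{\boldsymbol v}\ne\boldsymbol 0,\quad\angle(\boldsymbol v,\tilde{\boldsymbol v})\le\arcsin r.\tag{8}
$$

**Lemma 6.** *Assume (5). If $j\notin\mathcal S$ and $z_{kj}\ge1-\tau$ for some $k\in\mathcal S$, then $\phi_j\le q$.*

**Proof.** Put $\boldsymbol v=\boldsymbol y_j-\boldsymbol y_k$. By (8), the projection of $\boldsymbol u_{kj}$ onto the line spanned by $\boldsymbol v$ is $\lambda\boldsymbol v$, where $0\le\lambda\le1/\rho$ and $\|\boldsymbol u_{kj}-\lambda\boldsymbol v\|\le r$.

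Set $c_l=\lambda z_{lj}/z_{kj}$ for $l\in\mathcal S\setminus k$, and $c_l=0$ otherwise. Since $\sum_{l\in\mathcal S}z_{lj}(\boldsymbol y_l-\boldsymbol y_j)=\boldsymbol 0$,

$$
\sum_lc_l(\boldsymbol y_l-\boldsymbol y_j)=\lambda\boldsymbol v,\qquad\|\boldsymbol c\|_1\le\frac{\tau}{\rho(1-\tau)}.
$$

Noise changes this sum by at most $2\epsilon\|\boldsymbol c\|_1$. Taking $i=k$ in (3) gives

$$
\phi_j\le r+4\epsilon\|\boldsymbol c\|_1\le r+\frac{2r\tau}{1-\tau}=q.\qquad\square
$$

**Lemma 7.** *Assume (5). Then $\phi_k>q$ for every $k\in\mathcal S$.*

**Proof.** For every admissible $i$ and $\boldsymbol c\ge\boldsymbol 0$, the objective in (3) is at least

$$
\Big\|\boldsymbol u_{ik}-\sum_lc_l(\boldsymbol y_l-\boldsymbol y_k)\Big\|\ge\operatorname{dist}(\boldsymbol u_{ik},K_k).
$$

We show that this distance exceeds $q$. Let $\boldsymbol v=\boldsymbol y_i-\boldsymbol y_k\in K_k$.

Suppose first that $\|\boldsymbol v\|\ge\rho$. By (7) and (8), $\angle(-\boldsymbol u_{ik},\boldsymbol v)\le\arcsin\omega=(\pi-\theta)/2$. For every nonzero $\boldsymbol w\in K_k$, the triangle inequality for angles gives

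$$
\angle(\boldsymbol u_{ik},\boldsymbol w)\ge\pi-\angle(-\boldsymbol u_{ik},\boldsymbol v)-\angle(\boldsymbol v,\boldsymbol w)\ge\frac{\pi-\theta}2.
$$

Hence $\operatorname{dist}(\boldsymbol u_{ik},K_k)\ge\sin\frac{\pi-\theta}2=\omega>q$.

Suppose now that $\|\boldsymbol v\|<\rho$. Then $i\in\mathcal S\setminus k$. By (6), $\langle\boldsymbol b_k,\cdot\rangle$ is nonnegative on $K_k$, and $\langle\boldsymbol b_k,\boldsymbol v\rangle\ge\gamma$. Thus

$$
\operatorname{dist}(\boldsymbol u_{ik},K_k)\ge\langle\boldsymbol b_k,-\boldsymbol u_{ik}\rangle\ge\frac{\gamma-2\epsilon}{\rho+2\epsilon}=\frac{r(2/\tau-1)}{1+r}>\frac{3r}{2(1-\tau)}>q,
$$

where the last two inequalities use (7). □

The last lemma concerns REM. It describes how the row norms of a feasible matrix can be changed. Its first assertion is a version of the diagonal bounds in [5, 7]. Mixing the true coefficients with the identity to obtain feasible columns is an idea from [9].

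**Lemma 8.** *Let $\epsilon<\delta/6$, $\eta=2\epsilon/(\delta-2\epsilon)$, $\boldsymbol X\in\mathcal F$ and $\boldsymbol\nu=\boldsymbol\nu(\boldsymbol X)$. Then $\nu_k\ge1-\eta$ for $k\in\mathcal S$. Moreover, every $\boldsymbol\nu'\in[0,1]^m$ with*

$$
\nu'_k\ge\nu_k\quad(k\in\mathcal S),\qquad\nu'_j\ge\min\{\nu_j,\eta\}\quad(j\notin\mathcal S)
$$

*equals $\boldsymbol\nu(\boldsymbol X')$ for some $\boldsymbol X'\in\mathcal F$.*

**Proof.** Each noisy vertex is at distance at least $\delta-2\epsilon$ from the hull of the other noisy columns. Feasibility of column $k$ therefore gives $(1-x_{kk})(\delta-2\epsilon)\le2\epsilon$. This proves the first assertion.

Let $\bar{\boldsymbol Z}$ be $\boldsymbol Z$ padded with zero rows outside $\mathcal S$. Both $\bar{\boldsymbol Z}$ and $\boldsymbol I$ belong to $\mathcal F$. The constraints are convex and act on each column separately, so the following two operations preserve feasibility.

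First, let $p_i=\sum_{j\notin\mathcal S}x_{ji}$. Whenever $p_i>\eta$, replace $\boldsymbol x_i$ by

$$
\frac\eta{p_i}\boldsymbol x_i+\Big(1-\frac\eta{p_i}\Big)\bar{\boldsymbol z}_i.
$$

Now every entry of a row $j\notin\mathcal S$ is at most $\min\{\nu_j,\eta\}$. A modified column has total mass $1-\eta$ on $\mathcal S$, so its entry in a row $k\in\mathcal S$ is at most $1-\eta\le\nu_k$. Thus, for every $i$, all entries of row $i$ are at most $\nu'_i$.

Second, move each column $i$ along the segment towards $\boldsymbol e_i$ until its diagonal entry equals $\nu'_i$. No off-diagonal entry increases, so the row norms are now exactly $\boldsymbol\nu'$. □

**Proof of Theorem 2.** Assume (5). We show by induction along the visiting order that every visited nonvertex is deleted and every visited vertex is kept.

When $j\notin\mathcal S$ is visited, we have $\mathcal S\subseteq\mathcal J\setminus j$. Since $\|\tilde{\boldsymbol y}_j-\tilde{\boldsymbol Y}_{\mathcal S}\boldsymbol z_j\|\le2\epsilon$, the index $j$ is deleted.

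When $k\in\mathcal S$ is visited, Lemmas 6 and 7 show that every nonvertex $j$ with $z_{kj}\ge1-\tau$ has already been visited, and hence deleted. All $i\in\mathcal J\setminus k$ therefore satisfy $z_{ki}<1-\tau$. By (6),

$$
\langle\boldsymbol b_k,\tilde{\boldsymbol y}_i-\tilde{\boldsymbol y}_k\rangle>\gamma\tau-2\epsilon=2\epsilon\qquad(i\in\mathcal J\setminus k).
$$

The tested distance exceeds $2\epsilon$, so $k$ is kept.

If instead $\epsilon<\delta/4$, the tested distance at a vertex is at least $\delta-2\epsilon>2\epsilon$, whatever the order. The same induction applies. The remaining claims follow from Lemma 5. □

**Proof of Theorem 3.** In each part we construct matrices with different vertex index sets and $\max_j\|\boldsymbol y_j-\boldsymbol y'_j\|\le2\epsilon$. Their average is then a common observation.

(a) Label the vertices $\boldsymbol w_1,\dots,\boldsymbol w_s$ so that (4) is attained at $\boldsymbol w_1$ by unit vectors $\boldsymbol u,\boldsymbol v$. The rays from $\boldsymbol w_1$ in these directions meet $\operatorname{conv}\{\boldsymbol w_2,\dots,\boldsymbol w_s\}$ at distance at least $\gamma$. Let $\boldsymbol p=\boldsymbol w_1+\ell\boldsymbol v$ be such a point on the second ray. Put

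$$
\boldsymbol t=\frac\rho2(\boldsymbol u-\boldsymbol v),\qquad\boldsymbol w'=\boldsymbol w_1+\boldsymbol t,
$$

and write $\boldsymbol p=\boldsymbol w'+\ell'\boldsymbol v'$ with $\ell'>0$ and $\|\boldsymbol v'\|=1$. Then $\|\boldsymbol t\|\le\rho$ and $\ell'\ge\gamma-\rho\ge\rho$. Define

$$
\boldsymbol Y=[\boldsymbol w_1,\ \boldsymbol w_2,\dots,\boldsymbol w_s,\ \boldsymbol w_1+\rho\boldsymbol u],\qquad
\boldsymbol Y'=[\boldsymbol w'+\rho\boldsymbol v',\ \boldsymbol w_2,\dots,\boldsymbol w_s,\ \boldsymbol w'].
$$

The last column of $\boldsymbol Y$ and the first column of $\boldsymbol Y'$ lie in the hull of the other columns of their matrix. Each is at distance $\rho$ from one vertex and at least $\gamma-2\rho\ge\rho$ from the rest. Both margins are therefore $\rho$.

A vector from a vertex of $\boldsymbol Y$ to a fixed convex combination of the other vertices has length at least $\gamma$. Replacing $\boldsymbol w_1$ by $\boldsymbol w'$ changes this vector by at most $\rho$, and its normalization by at most $2\rho/\gamma$. These normalizations are exactly the unit vectors of the tangent cones. The bounds on $\gamma'$ and $\omega'$ follow.

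The last columns of the two matrices differ by $\rho(\boldsymbol u+\boldsymbol v)/2$, which has norm $\rho\omega$. For the first columns, $\boldsymbol t=\ell\boldsymbol v-\ell'\boldsymbol v'$ gives

$$
\langle\boldsymbol t,\boldsymbol v-\boldsymbol v'\rangle=(\ell+\ell')(1-\langle\boldsymbol v,\boldsymbol v'\rangle)\ge0.
$$

Their distance is thus $\|\boldsymbol t+\rho\boldsymbol v'\|\le\|\boldsymbol t+\rho\boldsymbol v\|=\rho\omega$.

(b) By the intermediate value theorem, there is $t\in(0,\rho/2)$ with $2t=\rho(\kappa+t)/\ell$, where $\ell=\sqrt{(\kappa+t)^2+\gamma^2}$. Put $g=\rho\gamma/\ell$. Both matrices contain the $s-1$ columns $\pm\kappa\boldsymbol e_1$ and $\kappa\boldsymbol e_l$, $3\le l\le s-1$. Their last two columns lie in the plane of the first two coordinates:

$$
\boldsymbol Y:\ (-t,\gamma),\ (t,\gamma-g);\qquad\boldsymbol Y':\ (-t,\gamma-g),\ (t,\gamma).
$$

The two point sets are mirror images, so it suffices to check the parameters of $\boldsymbol Y$.

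Its last column lies on the segment from $(-t,\gamma)$ to $\kappa\boldsymbol e_1$, at distances $\rho$ and $\ell-\rho\ge\rho$ from the endpoints. It is at distance at least $\kappa$ from the other vertices. The vertex $(-t,\gamma)$ is at distance exactly $\gamma$ from the hull of the other vertices. For each remaining vertex, a single coordinate shows that this distance is at least $\kappa-t\ge\gamma$. The largest column norm is $\kappa$.

Corresponding columns of the two matrices differ by at most $g\le\rho\gamma/L$.

(c) Let $d\ge2$, and take distinct coordinate vectors $\boldsymbol e_0,\boldsymbol e_1,\dots,\boldsymbol e_d,\boldsymbol f_1,\dots,\boldsymbol f_d$. Let $\bar{\boldsymbol e}$ and $\bar{\boldsymbol f}$ be the averages of $\boldsymbol e_i$ and $\boldsymbol f_i$ over $1\le i\le d$. Both matrices contain $\boldsymbol e_i$ and $\boldsymbol e_0+\boldsymbol f_i$ for $1\le i\le d$. Their last two columns are

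$$
\boldsymbol Y:\ \boldsymbol 0,\ \boldsymbol e_0+\bar{\boldsymbol f};\qquad\boldsymbol Y':\ \bar{\boldsymbol e},\ \boldsymbol e_0.
$$

The point sets are congruent. The vertices of $\boldsymbol Y$ are $0/1$ vectors, so each tangent cone lies in an orthant and $\omega\ge1/\sqrt2$. Also $\rho=\sqrt{1-1/d}\ge1/\sqrt2$.

Each nonzero vertex has a coordinate equal to one in which all other vertices vanish. All nonzero vertices have inner product one with $\sum_{i=0}^d\boldsymbol e_i$, and their hull contains $\bar{\boldsymbol e}$. Hence $(d+1)^{-1/2}\le\gamma\le d^{-1/2}$. Corresponding columns differ by at most $d^{-1/2}\le2\gamma$. □

**Proof of Theorem 4.** A minimizer exists by compactness. Put $\boldsymbol\nu=\boldsymbol\nu(\boldsymbol X_*)$. Comparison with $\bar{\boldsymbol Z}$ gives $h(\boldsymbol\nu)\le\log s$, and Lemma 8 gives the bound on the vertex rows.

Suppose that $\nu_j>\eta$ for some $j\notin\mathcal S$. Choose $k\in\mathcal S$ with $\nu_k$ smallest. Form $\boldsymbol\nu'$ by swapping entries $j$ and $k$ if $\nu_j>\nu_k$, and let $\boldsymbol\nu'=\boldsymbol\nu$ otherwise. Since $\nu_k\ge1-\eta>\eta$, the vector $\boldsymbol\nu'$ satisfies the hypotheses of Lemma 8, and

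$$
h(\boldsymbol\nu')=h(\boldsymbol\nu),\qquad\eta<\nu'_j\le\min_{l\in\mathcal S}\nu'_l.
$$

In particular, $T=\|\boldsymbol\nu'\|_1\ge(s+1)\nu'_j$. Differentiating in coordinate $j$ gives

$$
\frac{\partial h}{\partial\nu_j}(\boldsymbol\nu')=\frac1T\Big(\log\frac T{\nu'_j}-h(\boldsymbol\nu')\Big)\ge\frac1T\log\frac{s+1}s>0.
$$

A small decrease of $\nu'_j$ therefore lowers the entropy. By Lemma 8, the resulting vector is still attained by a feasible matrix. This contradicts optimality. The two sufficient conditions follow from Lemma 5. □

## 4. A POLYNOMIAL-TIME IMPLEMENTATION

Theorem 4, like the theorem of [4], concerns global minimizers of a nonconvex problem. We do not claim that the reweighting iteration of [4] finds them. Algorithm 2 needs only convex optimization: at most $m(m-1)$ second-order cone programs for the scores, and $m$ quadratic programs for the deletions. The scores need not be exact.

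**Proposition 9.** *Suppose that (5) holds with $(1+\xi)\epsilon$ in place of $\epsilon$, where $0<\xi<1$. Let $D$ be the diameter of the observed columns. Algorithm 2 still returns $\mathcal S$ if each score has additive error at most $\xi\epsilon/(D+2\epsilon)$. On rational input, this version runs in time polynomial in the input length and $\log(1/\xi)$.*

**Proof.** Write $q=q(\epsilon)$. The distance estimates in Lemma 7 remain valid with the larger noise bound $(1+\xi)\epsilon$. Every vertex therefore has score greater than

$$
q((1+\xi)\epsilon)\ge(1+\xi)q(\epsilon)\ge q(\epsilon)+2\xi\epsilon/\rho.
$$

Since $\rho\le D+2\epsilon$, the columns covered by Lemma 6 are still visited before every vertex. This is the only property of the order used in the proof of Theorem 2.

In (3), the choice $\boldsymbol c=\boldsymbol 0$ has value one, so we may impose $\|\boldsymbol c\|_1\le1/(2\epsilon)$. The ellipsoid method solves this bounded, Lipschitz convex problem to the required accuracy in polynomial time [13]. Each deletion test compares the value of a rational convex quadratic program with $4\epsilon^2$, which can be done exactly in polynomial time [14]. □

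## 5. EXAMPLES

Two explicit families show that the gain over the order $\gamma(1-\beta)$ is unbounded.

**A thin triangle.** Take vertices $\boldsymbol 0,\boldsymbol e_1,t\boldsymbol e_2$ and the nonvertex $t\boldsymbol e_1$, where $0<t\le1/2$. Then

$$
\rho=1-\beta=t,\qquad\gamma=\frac{t}{\sqrt{1+t^2}},\qquad\kappa=1,\qquad\omega=\frac1{\sqrt2}.
$$

Both (1) and $\gamma(1-\beta)$ have order $t^2$. Condition (5) holds for $\epsilon\le t/12$.

**A corner in high dimension.** Take vertices $\boldsymbol 0,\boldsymbol e_1,\dots,\boldsymbol e_d$ and nonvertices $\boldsymbol e_i/\sqrt d$ for $1\le i\le d$, where $d>4$. Then

$$
\rho=\gamma=1-\beta=d^{-1/2},\qquad\kappa=1,\qquad\delta=\frac1d,\qquad\omega=\frac1{\sqrt2}.
$$

| Guarantee | Noise tolerated |
|---|---|
| REM, bound (1) | $\Theta(d^{-2})$ |
| Bounds of order $\gamma(1-\beta)$ | $\Theta(d^{-1})$ |
| REM, Theorem 4 | $\epsilon<1/(6d)$ |
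| Angular Pruning, Theorem 2 | $\epsilon\le1/(11\sqrt d)$ |

Here a perturbation of norm $2/d$ moves the vertex $\boldsymbol 0$ to $2d^{-3/2}\sum_i\boldsymbol e_i$, which is interior to the hull of the other columns. Any rule that selects only extreme points of the noisy data then fails. For $d\ge484$, Algorithm 2 still returns exactly $\mathcal S$.

## 6. CONCLUSION

The recovery guarantee for Row Entropy Minimization holds without the factor $s+1$. The limit of exact identification itself is $\frac\rho2\cos\frac\theta2$ to leading order in $\rho$, at every polytope, and Angular Pruning attains it in polynomial time. We have not determined the exact threshold when $\rho\omega$ is comparable to $\gamma$, nor the best constant for REM.
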